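# Chaos in selective freezing with many stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective freezing decodes a message in stages, fixing the most reliable bits after each stage. It was designed to make the overlap tolerant to errors in the hyperparameters. We ask whether the decoded message is itself tolerant. We treat the infinite-range pairwise code supplemented by noisy single bits, for infinite message length and sufficiently high decoding temperature, with equal fractions frozen in $K$ stages. We prove that a small change $\epsilon$ of the inverse temperature, or of the received couplings, alters a vanishing fraction of the decoded bits if $K\le(1-\delta)\log_2\ln(1/\epsilon)$. It alters a fraction bounded away from zero if $K\ge(1+\delta)\log_2\ln(1/\epsilon)$. This fraction and the required temperature may depend on $\delta$, but not on $\epsilon$ or $K$.

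## I. INTRODUCTION

A message protected by parity checks can be decoded by treating its bits as Ising spins and taking the signs of their thermal averages [1]. The result is best at the Nishimori point, where the decoding temperature matches the channel noise [2]. A receiver seldom knows this point exactly.

Wong and Nishimori [3] proposed selective freezing as a remedy. After a first equilibration, the spins with the largest thermal averages are fixed to their signs, and the others are equilibrated again. They solved the two-stage process by a heuristic cavity argument, in which a trans-susceptibility couples the stages, and found that the overlap with the source varies less with temperature. They expected further stages to add robustness. They also noted that a small perturbation can carry a spin across the freezing threshold, and for that reason regarded their equations as approximate.

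Fixing the most biased variables first is also the decimation rule of survey propagation [4], and a recent neural decoder applies it in equal batches [5]. The cavity analysis of decimation in [6] uses a random order, and the rigorous theory of block updates in [7] uses a fixed order. Neither covers an order chosen by the thermal averages.

Here we ask whether two receivers whose temperature estimates nearly agree obtain nearly the same *message*. There are reasons to think so at high temperature. Every Gibbs measure in the process then depends smoothly on its parameters. Selection postpones the doubtful bits, and no decision is revised. Moreover, message passing with a bounded number of Lipschitz updates is known to be stable under perturbations of the couplings [8].

Nevertheless, the answer is negative after very few stages. Two decoders whose fields differ by $x$ disagree on a fraction of order $x$ of the spins, namely those near the threshold. Through the random couplings, these spins change every other field by an amount of order $\sqrt x$.

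This square-root mechanism is known from networks of binary neurons, where all units are updated again and again [9,10]. In selective freezing a stage decides only a fraction $1/K$ of the spins, and a disagreement may concern only the time at which a spin freezes. The effect could therefore disappear as the stages are refined. Our main result is that it survives uniformly in $K$, with a sharp onset in the high-temperature limit.

Section II defines the process and states the theorem. Section III gives the exact equations for any number of stages. Section IV compares two decoders and proves the theorem, and Section V discusses its scope. The appendices justify the equations by adapting the conditioning and second-moment methods of Bolthausen [11,12]; see also [13,14].

## II. FORMULATION

A message $\xi\in\{\pm1\}^N$ and its pair products pass through Gaussian channels, with outputs

$$J=\frac{\lambda}{N}\xi\xi^{T}+G,\qquad \tau=a\xi+g. \tag{1}$$

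Here $g$ is a standard Gaussian vector, and $G$ is an independent GOE matrix, with variance $1/N$ off the diagonal and $2/N$ on it. The decoder uses the Gibbs weight

$$\exp\beta\left(\tfrac12\sigma^TJ\sigma+\gamma\,\tau\cdot\sigma\right),\qquad\sigma\in\{\pm1\}^N. \tag{2}$$

This is the model of [3] with $p=2$, a uniform prior and field strength $h=\beta\gamma$. The Nishimori point is $\beta=\lambda$, $\beta\gamma=a$. By a gauge transformation we set $\xi_i=1$.

Throughout, we fix $L\ge1$ and assume $0\le\lambda,a\le L$ and $1/L\le\gamma\le L$. The positive constants $c,C$ depend only on $L$, unless a subscript shows a further dependence.

The process has $K$ stages. In stage $k$ the exact thermal averages are computed with the frozen spins held fixed. The dynamic spins with the largest $|\langle\sigma_i\rangle|$ are then frozen to their signs, until $\lfloor kN/K\rfloor$ spins are frozen. Ties are broken in any way. After stage $K$ every spin has a value $S_i$. Thus $K=1$ is ordinary finite-temperature decoding, and $K=2$ is the process of [3] with freezing fraction $1/2$.

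A second decoder, marked by primes, differs from the first in one of two ways.

- **Temperature perturbation.** It has the same data and inverse temperature $\beta'=\beta-\epsilon>0$, where $\epsilon>0$. In this case we put $\rho=1$.
- **Noise perturbation.** It has the same $\beta$ and $\tau$, but $G$ is replaced by $G'=\rho G+\epsilon\tilde G$. Here $\tilde G$ is an independent copy of $G$, $0<\epsilon\le\beta$ and $\rho=\sqrt{1-\epsilon^2}$.

The quantity of interest is the distance between the decoded messages,

$$D_K=\lim_{N\to\infty}\frac1N\#\{i:S_i\ne S_i'\}, \tag{3}$$

where the limit is in probability at fixed $K$ and $\epsilon$.

**Theorem.** *The following hold for both perturbations.*

*(i) If $\beta\le c$, then for every $K$ the limit (3) exists, is deterministic, and satisfies*
$$D_K\le C^K\epsilon^{\,2^{1-K}}.$$

*(ii) If $\beta\le c/\sqrt{\ln 2K}$ and $\epsilon\le c_K$, then*
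$$D_K\ge c_K(\beta\epsilon)^{2^{1-K}}.$$

*(iii) For every $\delta>0$ there are $\beta_\delta,c_\delta>0$ such that, if $\beta\le\beta_\delta$, then*
$$D_K\ge c_\delta\qquad\text{for all }K\ge(1+\delta)\log_2\ln(1/\epsilon).$$

In the range of (ii), each added stage exactly halves the Hölder exponent of the decoded message. By (i), $D_K\to0$ as $\epsilon\to0$ uniformly over $K\le(1-\delta)\log_2\ln(1/\epsilon)$, so the leading constant in (iii) is optimal.

## III. THE INFINITE-RANGE MODEL WITH MANY STAGES

From now on $\beta\le c$. Everything in this section applies to either decoder.

### A. Average spin in the $k$th stage

Let $\Omega$ be the product space of independent standard Gaussians $g,z_1,z_2,\dots,\tilde z_1,\tilde z_2,\dots$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. Choose an orthonormal basis $\phi_i$ of $L^2(\Omega)$, and define isometries by $W\phi_i=z_i$ and $\tilde W\phi_i=\tilde z_i$. The variables $Wu$ are jointly Gaussian and independent of $g$, with covariances $\mathbb E[Wu\,Wv]=\mathbb E[uv]$.

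For large $N$ the matrix $G$ acts as $W+W^*$. The first term gives the cavity field and the adjoint gives the reaction field. For the primed decoder, $W$ is replaced by $W'=W$ or by $W'=\rho W+\epsilon\tilde W$, according to the perturbation.

A frozen pattern is a random variable $s\in\{-1,0,1\}$, where $0$ denotes a dynamic spin. The corresponding average spin solves

$$m=s+(1-s^2)\tanh\beta h(m),$$
$$h(m)=\gamma(a+g)+\lambda\mathbb Em+(W+W^*)m-\beta(1-\|m\|^2)\,m. \tag{4}$$

On $\{|m|\le1\}$ the map $h$ is bounded and Lipschitz in $L^2$, with constant $C$. Hence (4) is a contraction and has a unique solution. Since $\|W-W'\|\le2\epsilon$, the solutions for the two decoders obey

$$\|m-m'\|\le C\left(\epsilon+\sqrt{\mathbb P(s\ne s')}\right). \tag{5}$$

For two patterns of the same decoder, (5) holds without the term $\epsilon$.

Start from $s_1=0$, and let $m_k$ solve (4) for $s_k$. Form $s_{k+1}$ by freezing the part of $\{s_k=0\}$, of probability $1/K$, on which $|m_k|$ is largest. Appendix A shows that this is well defined and has the following form. There are cavity fields $X_k$ and effective fields $H_k$,

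$$X_k=\gamma(a+g)+\lambda\mathbb Em_k+Wm_k,\qquad H_k=X_k+\sum_{l<k}\chi_{kl}\tanh\beta H_l, \tag{6}$$

and thresholds $b_k$, with $b_K=0$. The spin freezes at the first stage $\nu$ with $|H_\nu|>b_\nu$, and

$$\mathbb P(\nu=k)=\frac1K,\qquad S=\operatorname{sgn}H_\nu,\qquad m_k=\begin{cases}\tanh\beta H_k,&k\le\nu,\\ S,&k>\nu.\end{cases} \tag{7}$$

We set $\nu=K$ if no threshold is crossed, and $\operatorname{sgn}0=-1$. The trans-susceptibilities $\chi_{kl}$, together with $\chi_{kk}=\beta(1-\|m_k\|^2)$, satisfy

$$W^*m_k=\sum_{l\le k}\chi_{kl}m_l,\qquad \chi_{kl}\ge0,\qquad\sum_{l\le k}\chi_{kl}=\frac{\mathbb E[gm_k]}{\gamma}\le L. \tag{8}$$

For $K=2$, Eq. (6) is the second-stage equation of [3] with a field added. Appendix B proves that these variables describe the two finite systems jointly as $N\to\infty$. In particular,

$$D_K=\mathbb P(S\ne S').$$

### B. Fields and thresholds

By (6) and (8), the map $X\mapsto H$ preserves order and volume, and $|H_k-X_k|\le L$. If $X$ changes by a vector $p$, then the change $\Delta H$ satisfies

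$$\|\Delta H-p\|_\infty\le\kappa\|p\|_\infty,\qquad\kappa=2\beta L\le\tfrac16. \tag{9}$$

Raising $g$ by $t>0$ raises every $H_k$ by at least $\gamma t$.

We call $F(H)$ a *level function* if it is nondecreasing and increases by $t$ when every $H_k$ does. An example is $\max_{l\le k}(H_l-b_l)$. With the other coordinates of $\Omega$ fixed, the condition $|F|\le\alpha$ confines $g$ to an interval of length at most $2L\alpha$.

By (5), $\mathbb E(Wm_k-Wm_l)^2\le C|k-l|/K$. The Sudakov–Fernique comparison with Brownian motion then gives $\mathbb E\max_k|Wm_k|\le C$. Put $M=\max_k|H_k|$ and $M_j=\mathbb E[M\mid\nu=j]$. It follows that

$$\mathbb EM\le C,\qquad b_j\le M_j,\qquad\sum_jM_j\le CK. \tag{10}$$

For $k<K$, both $|H_k|\le b_k$ and $|H_k|>b_k$ have probability at least $1/K$. Since $H_k$ has a bounded density and Gaussian tails,

$$c/K\le b_k\le\bar b:=C\sqrt{\ln2K}\qquad(k<K). \tag{11}$$

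### C. Nondegeneracy of the cavity fields

We write $\Theta$ for a quantity of the form $CK^Ce^{C\beta K}$, which may increase from line to line. We claim that for all real $y_1,\dots,y_K$,

$$\sum_l|y_l|\le\Theta\left(\Big|\sum_ly_l\Big|+\Big\|\sum_ly_lm_l\Big\|\right). \tag{12}$$

To prove this, put $x=\sum_ly_lm_l$, $A_j=\sum_{l\ge j}y_l$ and $\theta_{jl}=\mathbb E[Sm_l\mid\nu=j]$. Then $\theta_{jl}=1$ for $l>j$, and $|\theta_{jl}|\le\beta M_j$ for $l\le j$. The bound $1-\tanh t\ge e^{-2t}$ for $t\ge0$ and Jensen's inequality give $1-\theta_{jj}\ge e^{-2\beta M_j}$. For $j<K$,

$$\mathbb E[Sx\mid\nu=j]=A_{j+1}+\sum_{l\le j}(A_l-A_{l+1})\theta_{jl},$$

and the left side has magnitude at most $\sqrt K\|x\|$. With $\Sigma_j=\sum_{l\le j}|A_l|$ we obtain

$$|A_{j+1}|\le e^{2\beta M_j}\left(\sqrt K\|x\|+2\beta M_j\Sigma_j\right),\qquad \Sigma_{j+1}\le e^{4\beta M_j}\left(\Sigma_j+\sqrt K\|x\|\right).$$

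Iterating, and using (10) and $\sum|y_l|\le2\Sigma_K$, gives (12).

The variance of $\sum y_lX_l$ is $\gamma^2(\sum y_l)^2+\|x\|^2$. So the covariance matrix of $X$ has smallest eigenvalue at least $1/\Theta$, while the means and variances of the $X_l$ are bounded. Consequently *the density of $H$ is at least $e^{-\Theta}$ on the cube $\|H\|_\infty\le\bar b+2$.*

## IV. THE DISTANCE BETWEEN TWO DECODED MESSAGES

### A. The upper bound

Let $d_k=\mathbb P(s_k\ne s_k')$ and $\Delta_k=\epsilon+\max_{l\le k}\sqrt{d_l}$. By (5), $\|m_l-m_l'\|\le C\Delta_k$ for $l\le k$. From (8),

$$\sum_{l\le k}(\chi_{kl}-\chi'_{kl})m_l=W^*m_k-W'^*m'_k-\sum_{l\le k}\chi'_{kl}(m_l-m'_l).$$

This has norm at most $C\Delta_k$. The sum rule in (8) gives the same bound for $|\sum_l(\chi_{kl}-\chi'_{kl})|$. Hence (12) yields $\sum_l|\chi_{kl}-\chi'_{kl}|\le\Theta\Delta_k$.

Subtracting the two versions of (6), we find

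$$\max_{l\le k}|H_l-H'_l|\le2\Big(\max_{l\le k}|X_l-X'_l|+\Theta\Delta_k+L\epsilon M\Big).$$

The differences $X_l-X'_l$ do not involve $g$, and $M\le C(1+|g|)+\max_l|Wm_l|$. Therefore

$$\max_{l\le k}|H_l-H'_l|\le(1+|g|)Y_k,\qquad\mathbb EY_k\le\Theta\Delta_k, \tag{13}$$

for a variable $Y_k$ independent of $g$.

Let $b=\max(b_k,b'_k)$, and let $\mathcal N$ be the event that $H_k$ lies within $(1+|g|)Y_k$ of $b$ or $-b$. In the range $n\le|g|\le n+1$, this event confines $g$ to a set of length at most $C(n+2)Y_k$. Summing with the Gaussian weight gives $\mathbb P(\mathcal N)\le\Theta\Delta_k$.

Outside $\mathcal N\cup\{s_k\ne s'_k\}$, whenever the decoder with the larger threshold freezes at stage $k$, the other does too, with the same sign. Both freeze the same mass, so

$$d_{k+1}\le3d_k+2\mathbb P(\mathcal N)\le\Theta\Delta_k.$$

With this value of $\Theta$ we have $\Delta_1=\epsilon$ and $\Delta_{k+1}\le2\sqrt{\Theta\Delta_k}$. By induction,

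$$\Delta_k\le4\Theta\,\epsilon^{2^{1-k}}. \tag{14}$$

Since $D_K=d_{K+1}\le\Theta\Delta_K$ and $\Theta\le C^K$, part (i) follows.

### B. Translations that separate the decoders

For the lower bounds we follow only the disagreements that are never repaired. Define

$$e_k=\mathbb P\big(S\ne S',\ \min(\nu,\nu')<k\big).$$

This is nondecreasing in $k$, and $e_{K+1}=D_K$.

Let $w$ be a square-summable linear combination of the coordinates of $\Omega$, and write $\omega+w$ for translation by its coefficients. The translation changes $X_l$ by $p_l=\operatorname{Cov}(w,X_l)$, and $X'_l$ by $p'_l=\operatorname{Cov}(w,X'_l)$. The Cameron–Martin formula reads

$$\mathbb P(\mathcal A+w)=\mathbb E\left[1_{\mathcal A}\,e^{-w-\|w\|^2/2}\right]. \tag{15}$$

**Lemma.** *Let $F$ be a level function, and let $\mathcal C\subset\{|F|\le\alpha\}$ have probability at least $t\alpha$, where $0<t\le1$. Suppose that $\|w\|\le C$, and that for each $\omega\in\mathcal C$ at least one of $\omega\pm w$ lies in $\mathcal D$. Then $\mathbb P(\mathcal D)\ge ct^2\alpha$.*

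*Proof.* Split $w$ into a multiple of $g$ and a part independent of $g$. Since $\mathcal C$ confines $g$ to an interval of length at most $2L\alpha$, we have $\mathbb P(\mathcal C,|w|>x)\le C\alpha e^{-cx^2}$. This is at most $t\alpha/2$ for $x=C\sqrt{\ln(2/t)}$. On the rest of $\mathcal C$, one of the two signs serves for a subset of probability at least $t\alpha/4$. Apply (15) to that subset and use $e^{-x}\ge ct$. ∎

Existing disagreements supply such a translation. Let $\mathcal E=\{S\ne S',\nu<k\}$ and $0<\alpha\le\sqrt{\mathbb P(\mathcal E)}$, and put

$$w=\alpha\left(\frac{W(S1_{\mathcal E})}{\mathbb P(\mathcal E)}-\frac g{2\gamma}\right). \tag{16}$$

Then $\|w\|\le C$, and

$$p_l=\alpha\left(\mathbb E[Sm_l\mid\mathcal E]-\tfrac12\right),\qquad p'_l=\alpha\left(\rho\,\mathbb E[Sm'_l\mid\mathcal E]-\tfrac12\right).$$

These have magnitude at most $3\alpha/2$. By (9), no effective field moves by more than $2\alpha$.

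For $l\ge k$ we have $Sm_l=1$ on $\mathcal E$, so $p_l=\alpha/2$. Thus

$$\pm\left[H_l(\omega\pm w)-H_l(\omega)\right]\ge\alpha/4\qquad(l\ge k). \tag{17}$$

On $\mathcal E$ we also have $Sm'_l\le\beta b'_l$ for every $l$. Indeed, $|H'_l|\le b'_l$ for $l<\nu'$, and $m'_l$ has the sign $-S$ for $l\ge\nu'$. Hence $p'_l\le-\alpha/4$ whenever $b'_l\le1/(4\beta)$, and (9) gives

$$H'_l(\omega+w)\le H'_l(\omega-w)\qquad\text{if }b'_l\le1/(4\beta). \tag{18}$$

So the translation pushes the two decoders in opposite directions. The construction is equally valid with the decoders exchanged.

### C. Growth in a single stage

Call stage $k$ *good* if $b_k,b'_k\le1/(4\beta)$. By (10), at most $C\beta K$ stages fail to be good.

Using (11), choose $\eta=c/K$ with $3\eta\le\min(1,b_l,b'_l)$ for all $l<K$, and $\eta\le1/3$. For $0<\alpha\le1$ define

$$\mathcal C_k=\left\{|H_l|\le\eta\ \ (l<k),\quad|H_k-b_k|<\alpha/4,\quad H_{k+1}\le-\bar b-1\right\}. \tag{19}$$

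When $k=K$, omit the last condition and put $Y_{K+1}=Y_K$. The density bound of Sec. III C gives $\mathbb P(\mathcal C_k)\ge e^{-\Theta}\alpha$.

Remove from $\mathcal C_k$ the points where $(1+|g|)Y_{k+1}>\eta$. By Markov's inequality, integrating first over $g$, they have probability at most $C\alpha\,\mathbb EY_{k+1}/\eta$. By (13) and (14), this is at most half of $\mathbb P(\mathcal C_k)$ provided that

$$2^{-k}\ln(1/\epsilon)\ge\Theta_*. \tag{20}$$

Here $\Theta_*\ge2$ is a fixed, sufficiently large quantity of the form $\Theta$. On the remaining set, $|H_l-H'_l|\le\eta$ for $l\le k+1$.

Let $k\ge2$ be good and satisfy (20). Exchanging the decoders if necessary, we may assume $\mathbb P(\mathcal E)\ge e_k/2$. Use (16) with $\alpha=(\eta/2)\sqrt{e_k/2}$, so that no field moves by more than $\eta$.

Take $\omega$ in the remaining set. At both points $\omega\pm w$, neither decoder freezes before stage $k$. Each outputs $+1$ exactly when it freezes to $+1$ at stage $k$, because otherwise it freezes to $-1$ by stage $k+1$.

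By (17), $S(\omega\pm w)=\pm1$. If $S'(\omega+w)=-1$, then $\omega+w$ belongs to the event defining $e_{k+1}$. Otherwise (18) shows that the primed decoder also freezes to $+1$ at stage $k$ at the point $\omega-w$, and then $\omega-w$ belongs to that event. The lemma gives

$$e_{k+1}\ge e^{-\Theta_*}\sqrt{e_k}. \tag{21}$$

### D. Disagreement in the first stage

To start the recursion, we construct $w$ such that

$$\|w\|\le1,\qquad p'=0,\qquad\|p\|_\infty\le1,\qquad p_1\ge\beta\epsilon/\Theta.$$

For the noise perturbation, take $w=\epsilon Wu-\rho\tilde Wu$ with $u=m_1/\|m_1\|$. Then $p'=0$ and $p_1=\epsilon\|m_1\|\ge c\beta\epsilon$.

For the temperature perturbation, $H_1$ and $H'_1$ are jointly Gaussian, and $\|H_1-H'_1\|\le C\|m_1-m'_1\|$. Since $H_1\in[1,2]$ with probability at least $c$,

$$c\epsilon\le\|\tanh\beta H_1-\tanh\beta'H_1\|\le\|m_1-m'_1\|+\beta\|H_1-H'_1\|\le C\|m_1-m'_1\|.$$

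The residual $Z=H_1-\mathbb E[H_1\mid H'_1]$ is Gaussian and independent of $H'_1$. Its variance is

$$\min_t\left[\gamma^2(1-t)^2+\|m_1-tm'_1\|^2\right]\ge c\|m_1-m'_1\|^2\ge c\epsilon^2.$$

Take $w=Wu$ with $u=\operatorname{sgn}(Z)\,1\{b'_1<H'_1<b'_1+1\}$. On the support of $u$ we have $\nu'=1$, so every $m'_l$ is a function of $H'_1$ there. Thus $p'=0$. By (11), the support has probability at least $c(2K)^{-C}$, and on it $|\mathbb E[H_1\mid H'_1]|\le C\sqrt{\ln2K}$. Pairing $Z$ with $-Z$ gives

$$p_1=\mathbb E[u\tanh\beta H_1]\ge c(2K)^{-C}\beta\|Z\|\ge\beta\epsilon/\Theta.$$

In either case, multiply $w$ by $\eta/2$ and let $\alpha$ be the resulting $p_1$. For $\omega\in\mathcal C_1$ we have $S(\omega\pm w)=\pm1$ with $\nu\le2$, whereas $S'$ is the same at both points. For $K\ge2$ the lemma gives

$$e_3\ge e^{-\Theta_*}\beta\epsilon. \tag{22}$$

If (20) holds for $k=1$, the argument of Sec. IV C applies to this $w$ and gives the same bound for $e_2$, including when $K=1$.

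Under the assumptions of part (ii), all stages are good by (11), and (20) holds for all $k\le K$. Iterating (21) from $e_2$ yields

$$D_K\ge e^{-2\Theta_*}(\beta\epsilon)^{2^{1-K}},$$

which proves (ii).

### E. Growth over many stages

We turn to part (iii). After decreasing $\delta$, we may assume that $\delta\le1/2$ and $\log_2\ln(1/\epsilon)\le(1-\delta)K$. Since $\epsilon\le\beta\le\beta_\delta$, a small choice of $\beta_\delta$ makes $K$ as large as we need. Put

$$k_0=\lceil(1-\delta)K\rceil,\qquad k_2=\lfloor(1-\delta/2)K\rfloor.$$

*The stages before $k_0$.* These stages remove the dependence on $\epsilon$. Let $x_k=\ln(1/e_k)$. By (22) and $\beta\ge\epsilon$, we have $x_3\le\Theta_*+2\ln(1/\epsilon)$.

Let $k_1$ be the largest integer satisfying (20). Then $k_1<k_0$ and $2^{-k_1}\ln(1/\epsilon)<2\Theta_*$. If $k_1\le2$, it follows that $x_3\le17\Theta_*$. Otherwise, by (21), each good stage from $3$ to $k_1$ at least halves $(x_k-2\Theta_*)_+$, and no stage increases it. There are at least $k_1-2-C\beta K$ such stages. In both cases,

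$$\ln(1/e_{k_0})\le C\,2^{C\beta K}\Theta_*\le\Theta. \tag{23}$$

Exchanging the decoders if necessary, we may assume that $\tilde e_k=\mathbb P(S\ne S',\nu<k)$ satisfies $\tilde e_{k_0}\ge e_{k_0}/2$.

*Windows.* The factor lost in (21) depends on $K$. To avoid this loss we group the remaining stages. Let $B=C/\delta$ with $C$ large, and $\mu=c\delta$ with $c$ small. Call stage $j$ *regular* if $M_j\le B$. By (10), a regular stage has $b_j\le B$, and $[k_0,k_2]$ contains at least $\delta K/4$ regular stages.

A *window* consists of $2n+1$ regular stages in $[k_0,k_2]$: a block $I_1$ of $n$ stages, a later block $I_2$ of $n$ stages, and a last stage $j_3$. Write $j_1=\min I_1$ and $j_2=\min I_2$. We shall prove that

$$\tilde e_{j_3+1}\ge e^{-C_\delta K/n}\sqrt{\tilde e_{j_1}}. \tag{24}$$

The plan is to produce many spins whose field rises to the upper threshold and then falls through the lower one. The translation (16) then decides their sign.

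*Raising and lowering the field.* For $i=1,2$ let

$$w_i=\frac Kn\,W(S1_{\nu\in I_i}),\qquad\|w_i\|=\sqrt{K/n}.$$

Translation by $w_i$ changes each $X_l$ and each $X'_l$ by at most $1$. The change of $X_l$ is $n^{-1}\sum_{j\in I_i}\theta_{jl}$, which lies within $\beta B$ of the ramp

$$v^i_l=\frac1n\#\{j\in I_i:j<l\}.$$

Put $\omega_R=\omega+Rw_1-8Bw_2$ for $0\le R\le4B$. By (9), for $\beta_\delta$ small,

$$\left|H_l(\omega_R)-H_l(\omega)-Rv^1_l+8Bv^2_l\right|\le12B(\beta B+\kappa)\le\mu/4. \tag{25}$$

Let $\mathcal B$ be the event that

$$|H_l|\le b_l-\mu\ \ (l\le k_2),\qquad M,M'\le B,\qquad|w_i|\le B\|w_i\|\ \ (i=1,2).$$

We have $\mathbb P(\nu>k_2)\ge\delta/2$. Imposing the margin $\mu$ costs at most $C\mu$, because $\max_{l\le k_2}(H_l-b_l)$ and $\min_{l\le k_2}(H_l+b_l)$ are level functions. The other conditions cost at most $C/B$. Hence $\mathbb P(\mathcal B)\ge\delta/4$.

*Spins near a change of sign.* Define the level function

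$$F(H)=\max_{j_1\le j\le j_3}\ \min\Big\{H_j-b_j,\ \min_{j_1\le l<j}(H_l+b_l)\Big\},$$

where an empty minimum is $+\infty$. When $j_1\le\nu\le j_3$, the inequality $F>0$ implies $S=1$, and $F<0$ implies $S=-1$. Set $\alpha=(\mu/4)\sqrt{\tilde e_{j_1}}$ and

$$\mathcal C=\left\{|H_l|\le b_l-\tfrac\mu2\ \ (l<j_1),\quad H_{j_3}\le-b_{j_3}-\mu,\quad M'\le15B,\quad|F|<\tfrac\alpha4\right\}.$$

Let $\omega\in\mathcal B$. By (25) and (9), the point $\omega_R$ satisfies the first three conditions for every $R$.

At $R=0$, all $H_j$ with $j\le j_3$ are at most $b_j-3\mu/4$, so $F\le-3\mu/4$. At $R=4B$, we have $H_l\ge-b_l+3\mu/4$ for $l<j_2$ and $H_{j_2}\ge3B-\mu/4$, so $F\ge3\mu/4$. As a function of $R$, $F(\omega_R)$ has Lipschitz constant at most $2$. Therefore $\omega_R\in\mathcal C$ for a set of $R$ of length at least $\alpha/4$.

By Fubini's theorem, some fixed $R$ satisfies

$$\mathbb P(\omega\in\mathcal B,\ \omega_R\in\mathcal C)\ge\frac{\delta\alpha}{64B}.$$

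On $\mathcal B$, the factor in (15) for this translation is at least $e^{-CB^2K/n}$. Thus $\mathbb P(\mathcal C)\ge e^{-C_\delta K/n}\alpha$.

*Separating the decoders.* Use (16) with $k=j_1$, and let $\omega\in\mathcal C$. Fields move by at most $\mu/2$, so $j_1\le\nu\le j_3$ at both points $\omega\pm w$. By (17), $F(\omega+w)>0>F(\omega-w)$. Hence $S(\omega\pm w)=\pm1$.

At both points $M'\le16B\le1/(4\beta)$. So the primed decoder can cross only thresholds to which (18) applies, and therefore $S'(\omega+w)\le S'(\omega-w)$. It follows that one of the two points lies in $\{S\ne S',\nu\le j_3\}$. The lemma now gives (24).

*The chain of windows.* Let $i_*=\lfloor\delta K/32\rfloor$. Take consecutive windows numbered $i=i_*,\dots,1$ in order of time, with block sizes $n_i=\lceil\delta K/(32i^2)\rceil$. They fit among the regular stages, since $\sum_i(2n_i+1)\le\delta K/4$. Combining (23) and (24),

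$$\ln\frac1{D_K}\le2^{-i_*}\Theta+C_\delta\sum_{i\ge1}2^{-i}i^2.$$

For $\beta\le c\delta$, the first term is bounded uniformly in $K$. This proves part (iii). ∎

## V. DISCUSSIONS

We have shown that at high temperature, refining selective freezing makes its output chaotic. No glassy equilibrium is needed: by (5), each stage responds smoothly to a given frozen pattern. The instability comes from threshold crossings acting through the random couplings. The result includes the Nishimori point when $\lambda$ is small enough and $1/L\le a/\lambda\le L$.

The overlap need not reveal the effect. Take any $n\ge2$ distinct inverse temperatures below $\beta_\delta$, however close together. For all large $K$, their decoded messages are pairwise at distance at least $c_\delta$. Yet two of their overlaps with the source differ by at most $2/(n-1)$.

In our regime, the analysis also settles the status of the threshold crossings noted in [3]. For any fixed number of stages they produce no correction to the cavity equations (6)–(8) as $N\to\infty$. They become visible only when two decoders are compared. Removing one spin is a perturbation of order $N^{-1/2}$, which suggests that its effect becomes macroscopic after about $\log_2\ln N$ stages. We have not proved this, since we take $N\to\infty$ first.

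For the same reason, the theorem does not cover freezing one spin at a time. It also leaves open low temperatures, codes with $p\ge3$, and codes without the single-bit channel. The constant $c_\delta$ given by the proof is very small, and the true value of $D_K$ for large $K$ remains to be found.

## APPENDIX A: FORM OF THE REACTION FIELD

We prove (6)–(8) by induction on $k$. Regard $X_1,\dots,X_{k-1}$ as free variables. Raising them raises every $H_l$, which can only advance an upward crossing and delay a downward one. Hence $s=s_k$ and $m_1,\dots,m_{k-1}$ are nondecreasing functions of these variables.

Put $u^{-1}=u^0=0$. Define $u^{t+1}$ by the right side of (4) at $m=u^t$, but with the last term of $h$ replaced by $-\beta(1-\|u^t\|^2)u^{t-1}$. Then

$$\|u^{t+1}-m_k\|\le C\beta\left(\|u^t-m_k\|+\|u^{t-1}-m_k\|\right),$$

so $u^t\to m_k$. We claim that

$$W^*u^t=\sum_{l<k}\chi^t_lm_l+\beta(1-\|u^t\|^2)u^{t-1},\qquad\chi^t_l\ge0, \tag{A1}$$

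and that for $t\ge1$ the coefficients on the right sum to $\mathbb E[gu^t]/\gamma$.

For $t=0$ take $\chi^0_l=0$. If (A1) holds for $t$, put $Y=\gamma(a+g)+\lambda\mathbb Eu^t+Wu^t$. Then

$$u^{t+1}=\Psi(X_1,\dots,X_{k-1},Y),\qquad\Psi=s+(1-s^2)\tanh\beta\Big(Y+\sum_{l<k}\chi^t_lm_l\Big).$$

The function $\Psi$ is nondecreasing in every argument, and $\partial_Y\Psi=\beta(1-\Psi^2)$.

Let $\bar\Psi$ be a mollification of $\Psi$. Gaussian integration by parts gives

$$W^*\bar\Psi=\sum_{l<k}\mathbb E[\partial_l\bar\Psi]\,m_l+\mathbb E[\partial_Y\bar\Psi]\,u^t,\qquad \frac{\mathbb E[g\bar\Psi]}\gamma=\sum_{l<k}\mathbb E\,\partial_l\bar\Psi+\mathbb E\,\partial_Y\bar\Psi.$$

All these derivatives are nonnegative, so the coefficients are bounded by $L$.

A monotone function has only countably many discontinuities on each line parallel to $(1,\dots,1)$, and $g$ moves the argument along such a line. So $\Psi$ is almost surely continuous at its argument. We may therefore remove the mollification along a subsequence on which the coefficients converge. This proves the claim for $t+1$.

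Letting $t\to\infty$ along a subsequence gives (8). Substituting (8) in (4) gives $h(m_k)=H_k$ on $\{s_k=0\}$. Finally, $H_k$ is strictly increasing in $g$, so $|m_k|$ has no atoms on $\{s_k=0\}$. A threshold $b_k$ that freezes exactly the mass $1/K$ therefore exists, and the induction is complete.

## APPENDIX B: CONVERGENCE OF THE THERMAL AVERAGES

For $v\in\mathbb R^N$ write $\|v\|_N=|v|/\sqrt N$. Statements at finite $N$ hold with probability tending to one. In particular, the GOE matrices have operator norm at most $3$.

### 1. Iterated matrix multiplications

A *program* is a finite sequence of vectors

$$x^j=\psi_j(g,\,Gx^i,\,\tilde Gx^i:\ i<j),\qquad j=1,\dots,n,$$

where the Lipschitz functions $\psi_j$ act site by site. Its *limit* is the same recursion in $L^2(\Omega)$, with $W+W^*$ and $\tilde W+\tilde W^*$ in place of $G$ and $\tilde G$.

Let $\mathcal G$ be generated by $g$ and all the products $Gx^j,\tilde Gx^j$. Let $P$ be the projection onto the span of the $x^j$. We use the Gaussian conditioning lemma [11,13]: given $\mathcal G$, the matrices $P^\perp GP^\perp$ and $P^\perp\tilde GP^\perp$ are distributed as the compressions of two fresh independent GOE matrices.

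It implies state evolution: the joint empirical law of a program and its products converges in probability, in Wasserstein-2 distance, to the law of its limit. We recall the induction in order to identify the operator.

In the limit, $x^j$ is a function of $g$ and of $Wx^i,\tilde Wx^i$ with $i<j$. If $v$ is orthogonal to these $x^i$, then $Wv$ and $\tilde Wv$ are independent of $x^j$. So $W^*x^j$ and $\tilde W^*x^j$ lie in the span of the earlier vectors.

We may assume that the limits of $x^1,\dots,x^{n-1}$ are linearly independent. Indeed, replacing a dependent vector by the corresponding linear combination changes all later vectors by $o(1)$ in $\|\cdot\|_N$. Let $r$ be $x^n$ minus its projection on the earlier vectors, using the limiting coefficients. The component of $Gr$ orthogonal to the earlier vectors is asymptotically a fresh Gaussian vector with variance $\|r\|^2$, which matches $Wr$. The other component is determined by

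$$N^{-1}x^j\cdot Gr=N^{-1}Gx^j\cdot r\ \longrightarrow\ \mathbb E[r\,Wx^j]=\mathbb E[x^j\,W^*r],$$

so it matches $W^*r$. The same holds for $\tilde G$, with independent noise.

We say that $v\in L^2(\Omega)$ *represents* a sequence of vectors if, for every $\eta>0$, some program vector is within $\eta$ of the sequence and has its limit within $\eta$ of $v$. Programs can be concatenated, so finitely many represented sequences converge jointly in empirical law.

### 2. The Gibbs measure with frozen spins

Suppose that the frozen pattern $s^N$ is represented by $s$. We show that $\langle\sigma\rangle$ is represented by the solution $m$ of (4). The proof for the primed decoder is the same.

The closure of the set of program limits is stable under Lipschitz maps and under $W+W^*$. It contains $s$. By iterating (4), it also contains $m$ and $h(m)$.

Take a program of length $n$ that approximates $s$, $m$ and $h(m)$ within $\eta\le1$. Round the first approximation to a pattern $\bar s$, and call the third $\bar h$. Put

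$$\bar m=\bar s+(1-\bar s^2)\tanh\beta\bar h,\qquad q=\|\bar m\|_N^2.$$

These are $\mathcal G$-measurable. We have $\|\bar s-s^N\|_N\le C\eta$. By state evolution and (4), $\bar m$ is within $C\eta$ of the approximation to $m$, and the residual

$$r=\gamma\tau+J\bar m-\beta(1-q)\bar m-\bar h$$

satisfies $\|r\|_N\le C\eta$.

Let $\pi$ be the product measure on $\{\pm1\}^N$ with mean $\bar m$, and put $\hat\sigma=\sigma-\bar m$. The Gibbs measure with pattern $\bar s$ is proportional to $e^{U+\beta r\cdot\hat\sigma}d\pi$, where

$$U=\frac\beta2\hat\sigma^TJ\hat\sigma+\beta^2(1-q)\,\bar m\cdot\hat\sigma.$$

Write $J=P^\perp GP^\perp+Q$. The matrix $Q$ is $\mathcal G$-measurable, with rank at most $2n+1$ and norm at most $C$. In what follows we condition on $\mathcal G$.

Since $\sigma_i^2=1$, we have $|\hat\sigma|^2=N(1-q)-2\bar m\cdot\hat\sigma$. With $\varphi=\beta^2(1-q)^2/4$, this gives

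$$\frac{\beta^2}{4N}|\hat\sigma|^4+\beta^2(1-q)\,\bar m\cdot\hat\sigma=N\varphi+\frac{\beta^2}N(\bar m\cdot\hat\sigma)^2.$$

Compression by $P^\perp$ can only reduce the Gaussian variance. For two replicas we therefore have $\mathbb Ee^{U^1+U^2}\le e^{2N\varphi+V}$, with

$$V=C\beta\left(|\Pi\hat\sigma^1|^2+|\Pi\hat\sigma^2|^2\right)+\frac{\beta^2}{2N}(\hat\sigma^1\cdot\hat\sigma^2)^2.$$

Here $\Pi$ projects onto the span of $\bar m$ and the range of $Q$.

Under $\pi^{\otimes2}$ the sites are independent, and the variables $\hat\sigma_i^1$, $\hat\sigma_i^2$ and $\hat\sigma^1_i\hat\sigma^2_i$ are centered and bounded. Linearizing the squares by Gaussian integrals and using Hoeffding's lemma gives $\int e^{2V}d\pi^{\otimes2}\le C_n$ for $\beta\le c$, where $c$ does not depend on $n$.

Put $\mathcal Z=\int e^Ud\pi$. The Cauchy–Schwarz and Hoeffding inequalities now yield, for $\zeta>0$,

$$\mathbb E\mathcal Z^2\le C_ne^{2N\varphi},\qquad\mathbb E\int_{\hat\sigma^1\cdot\hat\sigma^2>\zeta N}e^{U^1+U^2}d\pi^{\otimes2}\le C_ne^{2N\varphi-c\zeta^2N}. \tag{B1}$$

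In the other direction, Jensen's inequality under $\pi$ gives

$$\ln\mathbb E\mathcal Z\ge-Cn+\frac{\beta^2}{4N}\big(N(1-q)-n\big)_+^2\ge N\varphi-Cn.$$

By the Paley–Zygmund inequality, $\mathcal Z\ge c_ne^{N\varphi}$ with probability at least $c_n$. The function $\ln\mathcal Z$ is $C\sqrt N$-Lipschitz in the underlying standard Gaussians. Gaussian concentration therefore shows that $\ln\mathcal Z\ge N\varphi-o(N)$ with probability tending to one.

Together with (B1) and Markov's inequality, this shows that two replicas drawn from $e^Ud\pi/\mathcal Z$ satisfy $\hat\sigma^1\cdot\hat\sigma^2>\zeta N$ with probability at most $e^{-c\zeta^2N}$.

Restoring the term $\beta r\cdot\hat\sigma$ changes probabilities by a factor of at most $e^{C\eta N}$. Next, $\bar s$ and $s^N$ differ on at most $C\eta^2N$ sites. Changing the spins on those sites changes the logarithm of (2) by at most $C\eta N$. Hence the two Gibbs measures have marginals on the other sites that agree within a factor $e^{C\eta N}$.

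Choose $\zeta$ to be a large multiple of $\sqrt\eta$. For the true pattern $s^N$ we conclude that

$$\|\langle\sigma\rangle-\bar m\|_N^2=N^{-1}\langle\hat\sigma^1\cdot\hat\sigma^2\rangle\le C\sqrt\eta.$$

Since $\eta$ is arbitrary, $m$ represents $\langle\sigma\rangle$.

### 3. Selection of the frozen spins

By Appendix A, $|m_k|$ has no atoms on $\{s_k=0\}$. Freezing at the fixed threshold $\tanh\beta b_k$ can therefore be approximated by Lipschitz maps, and the resulting pattern is represented by $s_{k+1}$. This rule freezes $N/K+o(N)$ new spins, so it differs from selection by rank on only $o(N)$ sites.

Induction from $s_1=0$ shows that all patterns and thermal averages of both decoders are represented by the variables of Sec. III A. In particular, the limit (3) exists and equals $\mathbb P(S\ne S')$.
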